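# One-pass linesearch methods for equilibrium problems and an arbitrary infinite family of nonexpansive mappings in $\mathbb R^s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous pseudomonotone equilibrium problem in $\mathbb R^s$, $s\ge2$, under the usual convexity and subgradient assumptions, together with nonexpansive mappings $S_1,S_2,\dots$, each of which can be evaluated only once, in the given order. A common solution is assumed to exist, but the mappings are otherwise unrelated. We give a randomized Armijo-type method whose iterates converge to an equilibrium $\bar x$ such that, almost surely, $\sum_i\|\bar x-S_i(\bar x)\|^p<\infty$ for every $p>(s-2)/2$. For $s\ge3$, no one-pass method has a smaller critical exponent, and no deterministic one can guarantee any finite exponent. We also count the past mappings that move the current iterate by more than a prescribed small $\varepsilon$. On the unit ball, the best worst-case expected number has order $\varepsilon^{-(s-1)/2}\log(1/\varepsilon)$ if the family may react to past evaluations. For families fixed in advance, we determine it up to the logarithm. Only evaluations are restricted, not memory or arithmetic.

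**AMS 2010 Mathematics subject classification:** 47H09, 47J25, 65K15, 68Q25, 90C33.

**Keywords.** Nonexpansive mappings, pseudomonotone, equilibrium problem, Armijo-type linesearch, one-pass method, lower bounds.

## 1 Introduction

Throughout, $C\subset\mathbb R^s$ is a nonempty closed convex set, $s\ge2$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The bifunction $f$ is *pseudomonotone* if
$$f(x,y)\ge0\ \Rightarrow\ f(y,x)\le0,\qquad\forall x,y\in C.$$
The equilibrium problem of Blum and Oettli [4] asks for a point of
$$Sol(f,C)=\{x\in C:\ f(x,y)\ge0\ \ \forall y\in C\}.$$
A mapping $S:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $Fix(S)$ denotes its fixed point set. Given mappings $S_1,S_2,\dots$, we study the problem
$$\text{Find } x^*\in\Omega:=\bigcap_{i=1}^\infty Fix(S_i)\cap Sol(f,C)\tag{1.1}$$
under the following conditions:

$A_1$. $f$ is pseudomonotone and continuous on $C\times C$;

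$A_2$. $\Omega\ne\emptyset$;

$A_3$. $f(x,\cdot)$ is convex and subdifferentiable on $C$ for each $x\in C$;

$A_4$. a Borel selection $v(x)\in\partial_2f(x,x)$, bounded on bounded sets, is given;

$A_5$. every $S_k:C\to C$ is nonexpansive.

Anh and Thanh [1] proposed a linesearch method for (1.1) with two attractive features. It needs no Lipschitz-type condition on $f$, and its $k$-th iteration uses the family only through one value of $S_k$. We call methods with the second feature *one-pass*.

Their theorem asserts convergence to a point of $\Omega$, but its proof also supposes that $S_k$ converges pointwise to a mapping $S$ with $Fix(S)=\bigcap_iFix(S_i)$. Some extra hypothesis is necessary. If $C=\mathbb R^s$, $f=0$, $S_1=0$ and all other mappings are the identity, then $\Omega=\{0\}$, while their iterates stop at a positive multiple of the starting point.

Existing methods avoid this difficulty in three ways. Some evaluate old mappings again, as with $W$-mappings [15]. Others impose a compatibility condition on the sequence [2, 17, 18]. A third group draws the mappings at random [10]; see [6, 13] for recent last-iterate rates of random projections. For an arbitrary order, Evron et al. [8] showed that successive projections can leave a nonvanishing mean residual on the earlier constraints, an effect known as catastrophic forgetting.

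We ask how much of (1.1) *any* one-pass method can achieve under $A_1$–$A_5$ alone. Put
$$d=\min\{s-1,\max\{1,\dim\Omega\}\},\qquad p^*=\frac{s-1-d}{2}\le\frac{s-2}{2},\tag{1.2}$$
$$N_k(x,\varepsilon)=\#\{i\le k:\ \|x-S_i(x)\|>\varepsilon\}.$$
A family is *fixed* if it is chosen before the run, and *adaptive* if $S_k$ may depend on the earlier evaluation points. Our results are as follows.

1. A randomized one-pass method converges to some $\bar x\in Sol(f,C)$, and almost surely $\sum_i\|\bar x-S_i(\bar x)\|^p<\infty$ for all $p>p^*$. The method does not need to know $d$.
2. When $p^*>0$, no one-pass method can guarantee this for $p<p^*$, or for $p=p^*$ if the family is adaptive. A deterministic method cannot guarantee it for any $p$.
3. On the unit ball, for small prescribed $\varepsilon$ and adaptive families, the optimal worst-case value of $\mathbb E\sup_kN_k(x^{k+1},\varepsilon)$ has order $\varepsilon^{-(s-1)/2}\log(1/\varepsilon)$. For fixed families the lower bound holds without the logarithm.

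Thus in $\mathbb R^2$ and $\mathbb R^3$, one evaluation per mapping suffices to make the sum of all residuals finite. We know of no earlier bound of this kind for unrelated mappings in an arbitrary order. For fixed families we do not decide the endpoint $p=p^*$, or whether the logarithm is needed.

Section 2 gives the model, the algorithm and some facts from convex geometry. Section 3 proves convergence and the upper bounds, and Section 4 proves the lower bounds. Section 5 treats variational inequalities.

## 2 Preliminaries

The method of [1] computes a half-space $H_k\supset Sol(f,C)$ by an Armijo linesearch of the type used by Solodov and Svaiter [16], and sets
$$w^k=Pr_{C\cap H_k}(x^k),\qquad x^{k+1}=\alpha_kw^k+(1-\alpha_k)S_k(w^k).$$
The shrinking projection method of Takahashi, Takeuchi and Kubota [17] keeps all its cuts. In its simplest form,
$$x^k=Pr_{G_k}(x^0),\qquad G_{k+1}=\{x\in G_k:\ \|x-S_k(x^k)\|\le\|x-x^k\|\}.$$
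Its limit satisfies $\|\bar x-S_k(\bar x)\|\le2\|\bar x-x^k\|\to0$, with no rate. We retain the linesearch and the cuts, but evaluate $S_k$ at a random point instead of the current iterate.

A *one-pass method with $q$ evaluations* evaluates $S_k$ at stage $k$ at no more than $q$ successive points of $C$, and then returns $x^{k+1}\in C$. All its choices are measurable functions of a random seed and of the values received so far, which we call *answers*. It is *deterministic* if there is no seed. Memory, arithmetic and access to $f$ and $C$ are unrestricted. In an adaptive family, $S_k$ depends measurably on the evaluation points before stage $k$ and on randomness independent of the seed, and $A_2$ and $A_5$ must hold on every run.

Let $B$ be the closed unit ball. The letter $c$ denotes positive constants depending only on $s$, which may change between occurrences. A *convex body* is a compact convex set with nonempty interior. For a convex body $Q$ and $y\in Q$, the centered *Macbeath region* is
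$$M_Q(y)=(Q-y)\cap(y-Q).$$
Let $V_t(M)$ be the largest $t$-dimensional volume of a parallelotope spanned by $t$ vectors of $M$, with $V_0=1$. For $0\le t\le s-1$ and $0<\eta\le1/(2s+2)$, put
$$Q(\eta)=\{y\in Q:\ \eta(Q-Q)\subset M_Q(y)\},\qquad I_t(Q,\eta)=\int_{Q(\eta)}\frac{V_t(M_Q(y))}{\operatorname{vol}M_Q(y)}\,dy .$$
We show in Section 3 that $0<I_t<\infty$. Let $\nu_t(Q,\eta)$ be the probability law on $Q(\eta)$ whose density is proportional to this integrand. It is equivariant under translations and dilations.

The *Steiner point* of a nonempty compact convex set $K$ with support function $h_K$ is
$$st(K)=\frac1{\operatorname{vol}B}\int_{\|u\|=1}h_K(u)\,u\,du .$$
It was used to follow nested convex sets in [5].

**Algorithm 2.1** *Choose $x^0\in C$, $R_0>0$, $\gamma\in(0,1)$, $0<\sigma<\beta/2$, and a probability distribution $\pi$ on $\{0,\dots,s-1\}\times\{0,1,\dots\}$. Put*
$$\delta_j=\frac{4^{-j}}{256},\qquad\eta_j=\frac{2^{-j}}{64(2s+1)},\qquad G_1=C,\qquad k=1.$$

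**Step 1.** *Let $R_k$ be the first of $R_{k-1},2R_{k-1},4R_{k-1},\dots$ with $\operatorname{dist}(x^0,G_k)\le R_k/2$. Set*
$$K_k=G_k\cap(x^0+R_kB),\qquad x^k=st(K_k).$$

**Step 2.** *(Armijo-type linesearch) Compute*
$$y^k=\operatorname{argmin}\{f(x^k,y)+\tfrac\beta2\|y-x^k\|^2:\ y\in C\},\qquad r^k=x^k-y^k.$$
*If $r^k=0$, set $H_k=\mathbb R^s$. Otherwise let $m_k$ be the least positive integer with*
$$f(x^k-\gamma^{m_k}r^k,y^k)\le-\sigma\|r^k\|^2,\tag{2.1}$$
*and set $z^k=x^k-\gamma^{m_k}r^k$ and $H_k=\{x:\langle v(z^k),x-z^k\rangle\le0\}$.*

**Step 3.** *(Random evaluation) With fresh randomness, draw $(t,j)$ from $\pi$ and then $b^k$ from $\nu_t(K_k+\delta_jR_kB,\eta_j)$. Compute $w^k=S_k(Pr_C(b^k))$ and*
$$G_{k+1}=\{x\in G_k\cap H_k:\ \|x-w^k\|\le\|x-b^k\|\}.$$
*Replace $k$ by $k+1$ and return to Step 1.*

The *standard weights* are $\pi(t,j)=1/\big(s(j+1)(j+2)\big)$. We make no claim that Steps 1 and 3 are cheap in high dimension.

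**Lemma 2.2** *(see [9, 14]) Let $Z\subset\mathbb R^n$ be a convex body with centroid $\zeta$.*

*(a) Every half-space whose boundary contains $\zeta$ contains at least the fraction $1/e$ of the volume of $Z$.*

*(b) $\zeta+\frac1{n+1}(Z-Z)\subset Z$.*

*(c) Some invertible affine image of $Z$ contains the unit ball and lies in the concentric ball of radius $n$.*

*Moreover, the Steiner point of a nonempty compact convex set lies in its relative interior and is continuous in the Hausdorff metric.*

The next property of Macbeath regions is standard.

**Lemma 2.3** *If $y\in z+\frac12M_Q(z)$, then $\frac12M_Q(z)\subset M_Q(y)\subset\frac32M_Q(z)$.*

**Proof.** The first inclusion follows from $y\pm\frac12M_Q(z)\subset z+M_Q(z)\subset Q$. For the second, write $y=z+a$ and let $w\in M_Q(y)$. Then $z\pm\frac23w=\frac23(y\pm w)+\frac13(z-2a)\in Q$. $\square$

## 3 Convergence Results

**Theorem 3.1** *Let $s\ge2$ and let $A_1$–$A_5$ hold for a fixed or adaptive family. Then Algorithm 2.1 is well defined and has the following properties.*

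*(i) The sequence $\{x^k\}$ converges to a point $\bar x\in Sol(f,C)$.*

*(ii) With the standard weights and $p^*$ as in (1.2), almost surely*
$$\sum_{i=1}^\infty\|\bar x-S_i(\bar x)\|^p<\infty,\qquad\forall p>p^*.$$

*(iii) If $\operatorname{dist}(x^0,\Omega)\le R_0/2$ on every run, then for every $j$ with $\pi(0,j)>0$,*
$$\mathbb E\sup_{k\ge1}N_k(x^{k+1},2^{-j}R_0)\le\frac{c\,(j+1)\,2^{j(s-1)/2}}{\pi(0,j)}.\tag{3.1}$$

The idea is to attach to each point $u$ a convex set in $\mathbb R^{2s}$, namely the chords of a slight enlargement of $K_k$ whose midpoints are close to $u$. Whenever $S_k$ moves $u$ appreciably, the random cut has a definite chance of removing a fixed fraction of these chords, as in the center of gravity method [12]. This can happen only logarithmically many times while $u$ stays close to $K_k$.

**Proof.** The argument has six steps.

**Step 1.** Put $\Lambda_t(\eta)=\eta^{-(s-1-t)/2}$ for $t\le s-2$, and $\Lambda_{s-1}(\eta)=\log(2/\eta)$. If $\operatorname{diam}Q\le4$, then
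$$0<I_t(Q,\eta)\le c\,\Lambda_t(\eta).\tag{3.2}$$

For $t=0$ this is an integral form of a known covering bound for Macbeath regions [3], with Dudley's exponent [7]. We give a direct proof for all $t$.

*Proof of Step 1.* If $g$ is the centroid of $Q$, Lemmas 2.2(b) and 2.3 give $g+\frac12M_Q(g)\subset Q(\eta)$. Hence $I_t>0$.

For the upper bound we may assume instead that $B\subset Q\subset sB$. Indeed, the set $Q(\eta)$ and the measure $dy/\operatorname{vol}M_Q(y)$ are affinely equivariant. The map from the position in Lemma 2.2(c) back to the original body has linear part of norm at most $2$, so it multiplies $V_t$ by at most $2^t$.

For $y\in\operatorname{int}Q$, let $P_y$ be the polar body of $Q-y$, and let $\Phi(y)=\log\operatorname{vol}P_y$. This is the universal barrier of Nesterov and Nemirovskii [11]. Let $X$ be uniformly distributed in $P_y$. Differentiating
$$\operatorname{vol}P_y=\frac1s\int_{\|u\|=1}\big(h_Q(u)-\langle u,y\rangle\big)^{-s}du$$
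gives $\nabla\Phi(y)=(s+1)\mathbb EX$ and
$$\langle\nabla^2\Phi(y)w,w\rangle=(s+1)(s+2)\,\mathbb E\langle X,w\rangle^2-(s+1)^2\big(\mathbb E\langle X,w\rangle\big)^2 .$$

The norm with unit ball $M_Q(y)$ is $|w|_y=\max_{x\in P_y}|\langle x,w\rangle|$. If the maximum is attained at $x_0$, then $|\langle x,w\rangle|\ge|w|_y/2$ on the subset $\frac34x_0+\frac14P_y$ of $P_y$. Therefore
$$4^{-s-1}|w|_y^2\le\langle\nabla^2\Phi(y)w,w\rangle\le(s+1)(s+2)|w|_y^2 .$$
Thus $M_Q(y)$ lies between two constant multiples of the ellipsoid defined by $\nabla^2\Phi(y)$. If $\lambda_1\le\dots\le\lambda_s$ are the eigenvalues of this matrix, then for every $h>0$,
$$\frac{V_t(M_Q(y))}{\operatorname{vol}M_Q(y)}\le c\,(\lambda_{t+1}\cdots\lambda_s)^{1/2}\le c\,h^{-(s-t)/2}\det\big(I+h\nabla^2\Phi(y)\big)^{1/2}.\tag{3.3}$$

Consider the layer $Y_h=\{y\in Q:\ h\le\operatorname{dist}(y,\partial Q)<2h\}$. For $h<1/2$ it is disjoint from $(1-2h)Q$, so $\operatorname{vol}Y_h\le ch$ for all $h$. On $Y_h$ we have $P_y\subset h^{-1}B$. Since $\Phi$ is convex, $y\mapsto y+h\nabla\Phi(y)$ maps $Y_h$ injectively into $(2s+1)B$. A change of variables gives
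$$\int_{Y_h}\det\big(I+h\nabla^2\Phi(y)\big)\,dy\le c .$$
By the Cauchy–Schwarz inequality, the integral over $Y_h$ of the left side of (3.3) is at most $c\,h^{-(s-1-t)/2}$. The layers with $h=2^i\eta\le s$, $i\ge0$, cover $Q(\eta)$. Summing over them proves (3.2).

**Step 2.** The algorithm is well defined, $\Omega\subset G_k$ for all $k$, and (i) holds.

*Proof of Step 2.* Suppose $\Omega\subset G_k$. Then $R_k$ and $x^k\in C$ are defined. Comparing $y^k$ with $x^k$ in the strongly convex subproblem gives
$$-\|v(x^k)\|\,\|r^k\|\le f(x^k,y^k)\le-\tfrac\beta2\|r^k\|^2.\tag{3.4}$$
As $f$ is continuous and $\sigma<\beta/2$, the linesearch terminates when $r^k\neq0$. In that case, for $x^*\in\Omega$, pseudomonotonicity gives $\langle v(z^k),x^*-z^k\rangle\le f(z^k,x^*)\le0$. The mapping $T_k=S_k\circ Pr_C$ is nonexpansive on $\mathbb R^s$ and fixes $x^*$, so $\|x^*-w^k\|\le\|x^*-b^k\|$. Hence $\Omega\subset G_{k+1}$.

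It follows that $R_k$ is eventually equal to some $R$. Put $G_\infty=\bigcap_kG_k$. The sets $K_k$ eventually decrease to $K_\infty=G_\infty\cap(x^0+RB)$, and Lemma 2.2 gives
$$x^k\to\bar x:=st(K_\infty)\in\operatorname{ri}K_\infty.\tag{3.5}$$

By (3.4) and $A_4$, the sequence $\{y^k\}$ is bounded. Pass to a subsequence with $y^k\to\bar y$. By continuity, $\bar y$ minimizes $f(\bar x,\cdot)+\frac\beta2\|\cdot-\bar x\|^2$ on $C$.

Suppose $\bar r=\bar x-\bar y\ne0$. By (3.4), some $m\ge1$ satisfies $f(\bar x-\gamma^m\bar r,\bar y)<-\sigma\|\bar r\|^2$. Hence $m_k\le m$ for large $k$ in the subsequence. The subgradient inequality and (2.1) give $(1-\gamma^{m_k})\langle v(z^k),r^k\rangle\ge\sigma\|r^k\|^2$. Since $\bar x\in H_k$,
$$\gamma^m\sigma\|r^k\|^2\le\langle v(z^k),x^k-z^k\rangle\le\langle v(z^k),x^k-\bar x\rangle\to0,$$
a contradiction.

So $\bar y=\bar x$. For $y\in C$ and $\tau\in(0,1)$, minimality and convexity give $0\le\tau f(\bar x,y)+\frac\beta2\tau^2\|y-\bar x\|^2$. Dividing by $\tau$ and letting $\tau\to0$ proves (i).

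*Notation for Steps 3 and 4.* Fix $R\in\{R_0,2R_0,4R_0,\dots\}$, a pair $(t,j)$ with $\pi(t,j)>0$, and $\ell\in(0,1]$. Translate and rescale so that $x^0=0$ and $R=1$. Write $\varepsilon=2^{-j}$, $\delta=\delta_j$ and $\eta=\eta_j$. For $u\in B$, define the decreasing convex sets
$$Q_k=(G_k\cap B)+\delta B\subset2B,\qquad Z_k=\Big\{(a,a')\in Q_k\times Q_k:\ \Big\|\frac{a+a'}2-u\Big\|\le\frac\varepsilon4\Big\}.$$
Call stage $k$ a *trial for $u$* if the following three conditions hold:

- $R_k=R$;
- $\|u-T_k(u)\|>3\varepsilon/4$;
- $K_k$ contains a $t$-dimensional ball of radius $\ell$ whose center $x$ satisfies $\|x-u\|\le\varepsilon/8$. (A $0$-dimensional ball is a point.)

Whether stage $k$ is a trial is determined by the past and $S_k$. Call a trial *successful* if $\operatorname{vol}Z_{k+1}\le(1-\theta)\operatorname{vol}Z_k$, where $\theta=4^{-s}/e$.

**Step 3.** Given the past and $S_k$, a trial is successful with probability at least
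$$\mu=c\,\pi(t,j)\,\ell^{\,t}/\Lambda_t(\varepsilon).$$

*Proof of Step 3.* Write $Q=Q_k$, $Z=Z_k$ and $A=I-T_k$. Since $\delta\le\varepsilon/8$,
$$(x+\delta B)\times(x+\delta B)\subset Z.\tag{3.6}$$
Thus $Z$ is a convex body in $\mathbb R^{2s}$. By symmetry its centroid has the form $(z,z)$, and $\|z-u\|\le\varepsilon/4$. As $A$ is $2$-Lipschitz, $\|Az\|>\varepsilon/4$. Put $M=M_Q(z)\subset2B$.

We first bound the sampling density near $z$. The body $Z$ contains $(a,a)$ for every $a\in x+\frac\varepsilon{32}(Q-x)$. It also contains $(x+w,x-w)$ for all $w$ in a $t$-dimensional ball of radius $\ell$ centered at $0$. Apply Lemma 2.2(b) to $Z$ and take first components. We find that $M$ contains both $2\eta(Q-Q)$ and a centered $t$-dimensional ball of radius $\ell/(2s+1)$. By Lemma 2.3 and (3.2), the set $z+\frac12M$ lies in $Q(\eta)$, and on it the density of $\nu_t(Q,\eta)$ is at least
$$\frac{c\,\ell^{\,t}}{\Lambda_t(\varepsilon)\operatorname{vol}M}.\tag{3.7}$$

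Next, for every $w\in\frac12M$, at least one of the points $b=z\pm w$ satisfies $\|Ab\|\ge2\delta$. Indeed, nonexpansiveness of $T_k$ means that $\|Aa-Aa'\|^2\le2\langle Aa-Aa',a-a'\rangle$ for all $a,a'$. If both residuals were smaller than $2\delta\le\varepsilon/8$, then, as $\|w\|\le1$,
$$\frac{\varepsilon^2}{32}<\sum_\pm\|A(z\pm w)-Az\|^2\le2\langle A(z+w)-A(z-w),w\rangle\le8\delta=\frac{\varepsilon^2}{32},$$
which is impossible. So the points with $\|Ab\|\ge2\delta$ fill at least half of $z+\frac12M$. By (3.7), $b^k$ is such a point with probability at least $\mu$.

Finally, let $b^k=b=z+w$ be such a point. Every $a\in G_{k+1}$ satisfies $\langle Ab,a-b\rangle\le-\frac12\|Ab\|^2$. Therefore
$$\langle Ab,a-b\rangle\le-\tfrac12\|Ab\|^2+\delta\|Ab\|\le0,\qquad\forall a\in Q_{k+1}.\tag{3.8}$$
The point $(z+2w,z-2w)$ belongs to $Z$. Hence $Z'=\frac12\big((z+2w,z-2w)+Z\big)$ is a subset of $Z$ with volume $4^{-s}\operatorname{vol}Z$ and centroid $(b,z-w)$. By Lemma 2.2(a), at least the fraction $1/e$ of $Z'$ consists of pairs $(a,a')$ with $\langle Ab,a-b\rangle>0$. By (3.8), none of these lies in $Z_{k+1}$. So the trial is successful.

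**Step 4.** There is a random variable $L=L(R,t,\ell,j)$ with
$$\mathbb EL\le\frac{c\,(j+1)\,\Lambda_t(2^{-j})}{\pi(t,j)\,\ell^{\,t}}\tag{3.9}$$
and the following property, stated in the original scale. If $R_k=R$ and $x$ is the center of a $t$-dimensional ball of radius $\ell R$ in $K_k$, then
$$\#\{i\le k:\ R_i=R,\ \|x-S_i(x)\|>2^{-j}R\}\le L.\tag{3.10}$$

*Proof of Step 4.* The volumes of $Z_k$ are nonincreasing and at most $(\operatorname{vol}2B)^2$. At every trial they are at least $(\operatorname{vol}\delta B)^2$, by (3.6). So the number of successful trials for $u$ is at most
$$n_0=1+2s\theta^{-1}\log(2/\delta)\le c\,(j+1).$$
Since $1-\mu(1-e^{-1})\le e^{-\mu/2}$, Step 3 shows that
$$\exp\Big(\frac\mu2\,\#\{\text{trials up to }k\}-\#\{\text{successful trials up to }k\}\Big)$$
is a supermartingale starting at $1$. If $L_u$ is the total number of trials for $u$, monotone convergence gives $\mathbb E\,e^{\mu L_u/2}\le e^{n_0}$.

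Choose an $(\varepsilon/8)$-net $\mathcal N\subset B$ with at most $(17/\varepsilon)^s$ points, and put $L=\max_{u\in\mathcal N}L_u$. Jensen's inequality gives $\frac\mu2\mathbb EL\le n_0+\log\#\mathcal N$, which implies (3.9).

Given $x$ as in the claim, choose $u\in\mathcal N$ within $\varepsilon/8$ of $x$. For each index $i$ counted in (3.10), we have $K_i\supset K_k$ and $\|u-T_i(u)\|>\varepsilon-\varepsilon/4$. Thus $i$ is a trial for $u$, and (3.10) follows.

**Step 5.** Assertion (iii) holds.

*Proof of Step 5.* Here $R_k=R_0$ for all $k$, because $\Omega\subset G_k$. Apply Step 4 with $t=0$, $\ell=1$ and $x=x^{k+1}\in K_{k+1}$.

**Step 6.** Assertion (ii) holds.

*Proof of Step 6.* With the standard weights, (3.9) shows that
$$\sum_{j\ge0}2^{-jp}L(R,t,1/n,j)\tag{3.11}$$
has finite expectation whenever $p>(s-1-t)/2$. Almost surely it is therefore finite simultaneously for all the countably many $R$, $t$, $n\in\mathbb N$ and all such $p$. Consider a run on which this holds, and let $R$ be the final value of $R_k$.

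If $G_\infty$ is a single point, then $G_\infty=\Omega=\{\bar x\}$, and all residuals vanish.

Otherwise $\dim G_\infty\ge d$. By compactness $G_\infty$ meets $x^0+\frac R2B$, so $\dim K_\infty=\dim G_\infty$. By (3.5), $\bar x$ is the center of a $d$-dimensional ball of radius $R/n$ in $K_\infty$ for some $n$. Discard the finitely many indices with $R_i\ne R$. By (3.10), at most $L(R,d,1/n,j)$ of the remaining residuals at $\bar x$ exceed $2^{-j}R$. Grouping them by dyadic size and using (3.11) with $t=d$ proves (ii). $\square$

**Remark 3.2** By (ii), almost surely $\bar x$ is fixed by every pointwise limit of a subsequence of $\{S_k\}$. Hence $\bar x\in\Omega$ under the extra hypothesis used in [1]. The same holds if every mapping occurs infinitely often, in any order.

## 4 Optimality Results

In this section $f=0$ and a one-pass method with $q$ evaluations is given. An *estimate* is any point $\hat x\in C$ that is a measurable function of the seed and of all the answers. It may be an iterate or the limit of the iterates. All the mappings in our examples are metric projections.

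Let $\xi\in\{+,-\}$ be a fair sign, independent of the seed. The following lemma presents a mapping that depends on $\xi$ many times without revealing $\xi$.

**Lemma 4.1** *Let $m\ge8q$ be even and let $U_1,\dots,U_m\subset C$ be disjoint Borel sets. Let $T,T_i^\pm:C\to C$ be continuous, with $T_i^\pm=T$ outside $U_i$. In each case (a)–(c) below, one can fill a block of consecutive stages of nonrandom length, select an index $j$, and define an event called failure, so that:*

- *only $T$, $T_j^\xi$ and mappings $T_i^\pm$ with $i\ne j$ occur in the block;*
- *unless the block fails, $T_j^\xi$ occurs at least $N$ times;*
- *if reversing $\xi$ leaves the earlier answers unchanged, it also leaves unchanged $j$, the occurrence of failure and, unless the block fails, the answers in the block.*

*(a) $N$ is any positive integer, the block has length $N$ and is chosen independently of the run, and failure has probability at most $qN/m$.*

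*(b) $N=m\log_2m/(64q)$, the index $j$ is selected adaptively, and failure has probability at most $e^{-\sqrt m/16}$.*

*(c) The method is deterministic, $N$ is any positive integer, no randomness other than $\xi$ is used, and the block never fails.*

**Proof.** Condition on the seed and the past. For the next $n$ stages, let $n_i$ be the number of stages at which the method would evaluate in $U_i$ if $T$ were presented throughout. Then $\sum_in_i\le qn$. If $T$ is replaced by $T_i^\pm$ only at other stages, induction shows that no answer changes. Call such a replacement *hidden*.

(a) Take $n=N$, choose $j$ uniformly and present $T_j^\xi$ throughout. Declare failure if $n_j>0$.

(c) Take $n=2N$. Some $j$ has $n_j\le N$, so there is a hidden replacement by $T_j^\xi$ at $N$ stages.

(b) Take $n=\lfloor m\log_2m/(8q)\rfloor$, so that $n/4\ge N$. Use $m/2$ rounds of $n$ stages, defining the numbers $n_i$ anew for each round. In a round, draw an unused index $i$ uniformly and a fair sign $\chi$. At each stage, let an independent fair coin decide whether $T_i^\chi$ replaces $T$.

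Call the round *good* if the replacement is hidden and concerns at least $n/4$ stages. This can be read from $i$, the coins and the evaluation points, and it does not depend on $\chi$. Select the index of the first good round with $\chi=\xi$. If there is none, declare failure and select the first unused index.

At least half of the unused indices satisfy
$$n_i\le4qn/m\le\min\{n/2,\tfrac12\log_2m\}.$$
For such an index, the replacement is hidden with probability $2^{-n_i}\ge m^{-1/2}$. Independently, it concerns at least half of the other stages with probability at least $1/2$. So each round is good with $\chi=\xi$ with conditional probability at least $1/(8\sqrt m)$. This gives the failure bound.

For the third property, generate $\chi$ from a fresh fair sign $\chi_0$, setting $\chi=\chi_0\xi$ in good rounds and $\chi=\chi_0$ in the others. Goodness is determined by the seed, the past, the index and the coins, so the joint law is unchanged. In this representation, reversing $\xi$ alters only hidden replacements and preserves the selection. $\square$

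**Theorem 4.2** *Let $s\ge2$ and $C=B$. There is $c_0=c_0(s)>0$ such that the following holds for $0<\varepsilon\le c_0q^{-2/(s-1)}$ and every estimate $\hat x$. In each assertion the family consists of projections with a common fixed point.*

*(i) For all integers $1\le N\le c_0q^{-1}\varepsilon^{-(s-1)/2}$ and $k\ge2N$, some fixed family gives $N_k(\hat x,\varepsilon)\ge N$ with probability at least $1/4$.*

*(ii) For some $k=k(s,q,\varepsilon)$, some adaptive family gives*
$$N_k(\hat x,\varepsilon)\ge c_0q^{-1}\varepsilon^{-(s-1)/2}\log(1/\varepsilon)$$
*with probability at least $1/4$.*

*(iii) If the method is deterministic, then for every positive integer $N$ some fixed family gives $N_{3N}(\hat x,\varepsilon)\ge N$.*

**Proof.** Define a small angle $\alpha>0$ by $\sin^2\alpha=3\varepsilon$. Choose unit vectors $u_1,\dots,u_m$ with mutual angles at least $6\alpha$, where $m$ is even and $m\ge c\,\varepsilon^{-(s-1)/2}$. If $c_0$ is small, then $m\ge256q$. Let $U_i$ consist of the nonzero points of $B$ at angle less than $3\alpha$ from $u_i$. These sets are disjoint.

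Choose unit vectors $e_i\perp u_i$, and put
$$u_i^\pm=u_i\cos\alpha\pm e_i\sin\alpha,\qquad E_i^\pm=\{x\in B:\langle x,u_i^\mp\rangle\le\cos2\alpha\},\qquad J_i=[u_i^+,u_i^-].$$
Then $u_i^\pm\in E_i^\pm$, $J_i\subset U_i$ and $B\setminus U_i\subset E_i^\pm$.

For $x\in J_i$, the mean of $\langle x,u_i^+\rangle$ and $\langle x,u_i^-\rangle$ is $\cos^2\alpha=\cos2\alpha+3\varepsilon$. So $x$ is at distance at least $3\varepsilon$ from one of $E_i^\pm$. It follows that
$$\max\{\operatorname{dist}(x,J_i),\operatorname{dist}(x,E_i^+),\operatorname{dist}(x,E_i^-)\}>\varepsilon,\qquad\forall x\in B.\tag{4.1}$$

Apply case (a), (b) or (c) of Lemma 4.1, respectively, with $T=I$ and $T_i^\pm=Pr_{E_i^\pm}$. After the block, present $Pr_{J_j}$ at $\lceil N\rceil$ stages, and then the identity forever. All these mappings fix $u_j^\xi$.

If $c_0$ is small, failure has probability at most $1/2$. Outside failure, reversing $\xi$ changes neither $j$ nor $\hat x$. By (4.1), at least one of the two signs gives $N_k(\hat x,\varepsilon)\ge N$. Hence this inequality holds with probability at least $1/4$.

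This proves (ii). For (i), fix $j$ and $\xi$ by averaging. For (iii), fix a suitable sign. $\square$

**Corollary 4.3** *Let $s\ge2$ and $C=B$, and take worst cases over problems satisfying $A_1$–$A_5$.*

*(i) Let $0<\varepsilon\le c_0q^{-2/(s-1)}$. For adaptive families, the best worst-case value of $\mathbb E\sup_kN_k(x^{k+1},\varepsilon)$ among one-pass methods with $q$ evaluations is*
$$q^{-1}\varepsilon^{-(s-1)/2}\log(1/\varepsilon),$$
*up to factors depending only on $s$.*

*(ii) Let $q=1$ and $k\ge2$. For fixed or adaptive families, the best worst-case value of*
$$\mathbb E\,\frac1k\sum_{i\le k}\|x^{k+1}-S_i(x^{k+1})\|^2$$
*lies between $c\,k^{-a}$ and $c\,k^{-a}\log^4(2k)$, where $a=\min\{1,4/(s-1)\}$.*

**Proof.** Use Algorithm 2.1 with $x^0=0$ and $R_0=2$.

(i) Concentrate $\pi$ at $(0,j)$, where $j$ is least with $2^{1-j}\le\varepsilon$, and feed each mapping to the algorithm $q$ times in succession. Every mapping is then counted $q$ times in (3.1), which gives the upper bound. The lower bound is Theorem 4.2(ii).

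(ii) Use the standard weights and let $J$ be least with $2^J\ge k^{2/(s-1)}$. All residuals are at most $2$. By (3.1), the expected sum of their squares is at most
$$c\,k4^{-J}+c\sum_{j\le J}(j+1)^32^{j((s-1)/2-2)}\le c\,k^{1-a}\log^4(2k).$$
For the lower bound, apply Theorem 4.2(i) with $\varepsilon=cN^{-2/(s-1)}$, once for $N=1$ and once for $N=\lfloor k/2\rfloor$. $\square$

We now show that the exponent $p^*$ is optimal even if the sum of residuals is only required to be finite for each family.

**Theorem 4.4** *Let $s\ge3$, $0\le d_0\le s-2$, $d=\max\{1,d_0\}$ and $p^*=(s-1-d)/2$. Let $C=B^{s-d}\times B^d$ be the product of the unit balls of $\mathbb R^{s-d}$ and $\mathbb R^d$, and let $\hat x$ be an estimate. In each case below there is a family of projections, with $\dim\Omega=d_0$ almost surely, such that*
$$\sum_{i=1}^\infty\varphi\big(\|\hat x-S_i(\hat x)\|\big)=\infty$$
*with probability at least $1/4$.*

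*(i) $\varphi(r)=r^p$ with $0<p<p^*$; the family is fixed.*

*(ii) $\varphi(r)=r^{p^*}$; the family is adaptive.*

*(iii) The method is deterministic, and $\varphi$ is any nondecreasing function with $\varphi(0)=0$ and $\varphi(r)>0$ for $r>0$; the family is fixed.*

**Proof.** Write points of $C$ as $(a,\tau)$. Let $\kappa=0$ if $d_0=0$, and $\kappa=1/2$ otherwise. Fix a unit vector $e\in\mathbb R^d$ and put
$$g_\pm(\tau)=\max\{0,\|\tau\mp e\|-\kappa\}.$$
These functions are convex and $1$-Lipschitz, take values in $[0,2]$ on $B^d$, and have disjoint zero sets.

**Step 1.** We construct the family in blocks.

Block $n$ uses a cylinder $D_n=(a_n+\rho_nB^{s-d})\times B^d$, starting with $D_1=C$, and a small number $h=h_n>0$. Choose an even number $m\ge c\,h^{-p^*}$ of unit vectors $u_i\in\mathbb R^{s-d}$ at mutual distances at least $2\sqrt{6h}$. The caps
$$W_i=\{(a,\tau)\in D_n:\ \langle a-a_n,u_i\rangle>\rho_n(1-3h)\}$$
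are disjoint, since $\|(a-a_n)/\rho_n-u_i\|^2<6h$ on $W_i$. The closed convex sets
$$E_i^\pm=\{(a,\tau)\in D_n:\ \langle a-a_n,u_i\rangle+\rho_nh\,g_\pm(\tau)\le\rho_n(1-h)\}\tag{4.2}$$
contain $D_n\setminus W_i$. Hence $T_i^\pm=Pr_{E_i^\pm}$ agrees with $T=Pr_{D_n}$ outside $U_i=\{x\in C:T(x)\in W_i\}$.

Fill the block using case (a), (b) or (c) of Lemma 4.1, respectively, with $N=N_n$. If $j$ is the selected index, put
$$E^{(n)}=E_j^\xi,\qquad\rho_{n+1}=\frac{\rho_nh}{4n},\qquad a_{n+1}=a_n+\big(\rho_n(1-h)-\rho_{n+1}\big)u_j .$$

We choose nonrandom $h_n$ and $N_n$ so that $m\ge8q$ and
$$\mathbb P(\text{block }n\text{ fails})\le2^{-n-1},\qquad N_n\varphi(\rho_{n+1})\ge1.\tag{4.3}$$
In case (i), take $N_n=\lfloor2^{-n-1}m/q\rfloor$. As $h\to0$, the product in (4.3) grows at least like $h^{p-p^*}$. In case (ii), it grows at least like $\log(1/h)$, and the failure probability tends to $0$. In case (iii), $N_n$ may be taken as large as needed.

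**Step 2.** We identify the common fixed points.

The cylinders decrease to $\{a_\infty\}\times B^d$ for some $a_\infty$. In the notation of block $n$,
$$\rho_n(1-h)-2\rho_{n+1}\le\langle a_\infty-a_n,u_j\rangle\le\rho_n(1-h).\tag{4.4}$$
Thus $\{a_\infty\}\times B^d$ lies in $W_j$, and hence in $E_i^\pm$ for all $i\ne j$. By (4.4), the set
$$\Omega_\xi=\{a_\infty\}\times\{\tau\in B^d:\ g_\xi(\tau)=0\}$$
also lies in $E^{(n)}$. Every mapping of the family therefore fixes each point of $\Omega_\xi$.

We claim that every $x=(a,\tau)\in C\setminus\Omega_\xi$ satisfies
$$\operatorname{dist}(x,E^{(n)})\ge\rho_{n+1}\quad\text{for all large }n.\tag{4.5}$$
If $a\ne a_\infty$, this follows from $\operatorname{dist}(x,D_n)\to\|a-a_\infty\|>0$. Otherwise $g_\xi(\tau)\ge1/n$ for large $n$. By (4.4), $x$ then violates the inequality defining $E^{(n)}$ by at least $2\rho_{n+1}$. The left side of the inequality in (4.2) is $2$-Lipschitz, so (4.5) follows.

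By (4.3), almost surely only finitely many blocks fail. Then $\Omega=\Omega_\xi$, which has dimension $d_0$.

**Step 3.** We show that the series diverges.

With probability at least $1/2$, no block fails. On this event, reversing $\xi$ changes neither the event nor $a_\infty$ nor $\hat x$. Since $\Omega_+\cap\Omega_-=\emptyset$, with probability at least $1/4$ no block fails and $\hat x\notin\Omega_\xi$. By (4.3) and (4.5), every sufficiently late block then contributes at least $1$ to the series.

This proves (ii). In case (i), the indices and $\xi$ are independent of the seed and can be fixed by Fubini's theorem. In case (iii), fix a suitable sign. $\square$

**Remark 4.5** Finite dimension is essential. Replace $B^{s-d}$ by the unit ball of $\ell^2$, take $h=1/20$, and let the $u_i$ be orthonormal. Then $m$ is arbitrary, so case (a) of Lemma 4.1 achieves (4.3) for every $\varphi$ as in (iii). In this setting even a randomized one-pass method cannot guarantee any such summability condition.

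## 5 Application to Variational Inequalities

Let $F:C\to\mathbb R^s$, and let $Sol(F,C)$ be the set of $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. The mapping $F$ is *pseudomonotone* if the bifunction $f(x,y)=\langle F(x),y-x\rangle$ is. With $v=F$, Step 2 of Algorithm 2.1 computes
$$y^k=Pr_C\big(x^k-\tfrac1\beta F(x^k)\big).$$
If $r^k\ne0$, it finds the least $m_k\ge1$ with
$$(1-\gamma^{m_k})\langle F(x^k-\gamma^{m_k}r^k),r^k\rangle\ge\sigma\|r^k\|^2$$
and sets $H_k=\{x:\langle F(z^k),x-z^k\rangle\le0\}$.

**Theorem 5.1** *Let $s\ge2$, let $F$ be continuous and pseudomonotone on $C$, and let $S_k:C\to C$ be nonexpansive with $\bigcap_iFix(S_i)\cap Sol(F,C)\ne\emptyset$. With the standard weights, the iterates of Algorithm 2.1 converge to a point $\bar x\in Sol(F,C)$, and almost surely*
$$\sum_{i=1}^\infty\|\bar x-S_i(\bar x)\|^p<\infty,\qquad\forall p>\frac{s-2}2.$$
*For $s\ge3$ and $0<p<(s-2)/2$, no one-pass method with a bounded number of evaluations per mapping has this summability property for all such problems.*

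**Proof.** Since $C$ is closed and $F$ is continuous, $F$ is bounded on bounded subsets of $C$. So $A_1$–$A_5$ hold, and Theorem 3.1 applies. The last assertion is Theorem 4.4(i) with $F=0$ and $d_0=0$. $\square$
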